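\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\t{^\mathrm{T}}
\def\id{\mathrm{Id}}
\def\eps{\varepsilon}
\def\O{\mathcal{O}}
\def\U{\mathcal{U}}
\def\leaf{\textsc{leaf}}
\def\spleaf{\textsc{s+leaf}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Which correlated noises can be modeled at linear cost?\\
\large Past--future correlations and the rank of \spleaf{} approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiseparable noise models, and their \spleaf{} extension, give a Gaussian likelihood whose cost is linear in the number of measurements. They usually stand in for a noise that does not have this structure. The rank that is needed for the substitution to be accurate is then the central question.

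In this article, we bound this rank for an arbitrary positive definite covariance matrix and an arbitrary \leaf{} profile. We require the model to reproduce the variance of every linear combination of the data with a relative error of at most $\eps$. Let $\rho_j(k)$ be the canonical correlations between the first $k$ measurements and the later ones that the \leaf{} component does not link to them. The local rank of any such model is at least the number of $\rho_j(k)$ above $\eps$. We prove that a single model has a local rank of at most $c\sum_j\min(1,\rho_j(k)/\eps)$ at every $k$. The constant $c$ is large, but it does not depend on the size of the dataset, the sampling, the profile, or the condition number. This form of the bound is sharp in the worst case.

We also give a randomized construction, based on convex programming, which is nearly optimal for each given covariance. For $\eps\le1/2$ and $0<\delta\le1$, its error is at most $(1+\delta)\eps$, and its expected sum of squared local ranks is within a factor $\O(\delta^{-2})$ of the smallest one possible at error $\eps$. The construction is a preprocessing step that does not run in linear time, and the models need not be stationary.

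We deduce a characterization of the noises that can be modeled with a rank of order $\ln(1/\eps)$, or of order $\eps^{-1/\alpha}$ with $\alpha>1$. We also bound the resulting error on periodogram false alarm probabilities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The significance of a weak signal in an astronomical time series depends on the covariance $C$ that is assumed for the noise. For $n$ measurements and a dense $C$, a standard evaluation of the likelihood takes $\O(n^3)$ operations. Large datasets are therefore analyzed with structured models. Rybicki \& Press (1995) obtained a linear cost for the exponential kernel. Ambikasaran (2015) and Foreman-Mackey et al. (2017) extended it to sums of damped oscillations, whose covariance matrices are semiseparable.

Delisle et al. (2020) added a sparse component, called \leaf{}, which accounts for calibration noise in particular. Given a profile of integers $0\le b_i<i$, a symmetric matrix $\tilde C$ is \spleaf{} of rank $r$ if
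\begin{equation}
\label{eq:spleaf}
\tilde C_{i,j}=(UV\t)_{i,j}\quad\text{for } j<i-b_i,
\end{equation}
where $U$ and $V$ are $n\times r$ matrices. The entries closer to the diagonal are free. The likelihood then costs $\O(n+nr^2+\sum_ib_i^2)$ operations.

These authors pointed out that fast algorithms are paid for by a loss of generality. In practice, semiseparable substitutes are designed one kernel at a time (e.g., Delisle et al. 2022). Actual noise combines stellar variability, whose properties evolve, with instrumental effects tied to an irregular calendar. One would like to know which property of such a noise allows it to be replaced by a model of small rank, and whether this rank must grow as data accumulate.

The question has a long history for stationary, regularly sampled processes. Akaike (1975) related the dimension of a state-space model to the canonical correlations between past and future. Discarding the smallest correlations (Desai \& Pal 1984) gives a relative error controlled by their sum (Green 1988). For scalar functions and absolute errors, the theory of Hankel operators (Adamjan et al. 1971; Peller 2003) and the inequality of Pekarskii (1988) give sharp rates of rational approximation. Megretski (2006) used a convex relaxation to reduce time-invariant systems with a guaranteed suboptimality. All these results rely on translation invariance.

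Less is known without it. Dewilde \& van der Veen (1998) solved the time-varying approximation problem in the Hankel norm, which does not control variances uniformly in $n$. The bounds of Lall \& Beck (2003) and Sandberg \& Rantzer (2004) for time-varying balanced truncation can grow with the length of the series. Amsel et al. (2025) approximated matrices by hierarchically semiseparable ones, within a logarithmic factor of the best squared Frobenius error. These are bounds on absolute errors. To turn them into statements on $C^{-1}$, and thus on a $\chi^2$, one loses the condition number of $C$, which is large for red noise.

In this article, we bound the rank needed for a given relative error, with no dependence on $n$ or on the conditioning. The bound is local: at each date, it involves only the correlations across that date. A short episode of complex variability thus raises the rank only at the dates that its correlations span, much as a night with many exposures widens a \leaf{} matrix only locally.

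In Sect.~\ref{sec:results}, we define the problem and state the results. We construct the models in Sect.~\ref{sec:construction}. In Sect.~\ref{sec:application}, we apply the results to classes of noises and to periodograms, and we show that the bound is sharp. We conclude in Sect.~\ref{sec:conclusion}. The appendices contain the proofs of two lemmas and the count of operations.

\section{The rank of a noise model}
\label{sec:results}

We introduce notations in Sect.~\ref{sec:notations} and give the two main theorems in Sect.~\ref{sec:theorems}. All matrices are real. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the sum of the singular values, and $A\preceq B$ if $B-A$ is positive semidefinite.

\subsection{Accuracy, local ranks, and canonical correlations}
\label{sec:notations}

Let $C$ be a positive definite $n\times n$ matrix. A positive definite matrix $\tilde C$ is an \emph{$\eps$-model} of $C$ if
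\begin{equation}
\label{eq:model}
(1-\eps)\,C\preceq\tilde C\preceq(1+\eps)\,C.
\end{equation}
For every vector of residuals, the $\chi^2$ computed with $C$ is then within a factor $1\pm\eps$ of the one computed with $\tilde C$.

We fix a profile $b$. The \emph{cut} $k$, for $1\le k<n$, lies between the indices $k$ and $k+1$. Its past and its future are the sets
\begin{equation}
\mathrm p=\{j:\ j\le k\},\qquad \mathrm f=\{i:\ i-b_i>k\}.
\end{equation}
The past grows with $k$ and the future shrinks. Together, the blocks $\mathrm f\times\mathrm p$ cover exactly the entries constrained by Eq.~(\ref{eq:spleaf}). The \emph{local rank} $r_k$ of a model is the rank of its block $\tilde C_{\mathrm f,\mathrm p}$.

An \spleaf{} matrix of rank $r$ has $r_k\le r$ at every cut. Conversely, a symmetric matrix with all $r_k\le r$ is a limit of \spleaf{} matrices of rank $r$. Moreover, once a model is stored in a suitable form, its likelihood costs
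\begin{equation}
\label{eq:cost}
\O\Big(n+\sum_kr_k^2+\sum_ib_i^2\Big)
\end{equation}
arithmetic operations. We check these last two facts in Appendix~\ref{app:cost}.

The \emph{canonical correlations} $\rho_1(k)\ge\rho_2(k)\ge\dots$ of the noise are the singular values of $C_{\mathrm f,\mathrm f}^{-1/2}C_{\mathrm f,\mathrm p}C_{\mathrm p,\mathrm p}^{-1/2}$. We define the effective number of correlations at cut $k$ as
\begin{equation}
\label{eq:d}
d_k(\eps)=\sum_j\min\left(1,\frac{\rho_j(k)}{\eps}\right).
\end{equation}

\subsection{Main results}
\label{sec:theorems}

Throughout the article, $c=3\times10^6$. We have not tried to optimize this value.

\begin{theorem}
\label{th:main}
Let $C$ be any positive definite matrix, $b$ any profile, and $0<\eps<1$.
\begin{enumerate}
\item[(a)] Every $\eps$-model of $C$ satisfies $r_k\ge\#\{j:\rho_j(k)>\eps\}$ at every cut.
\item[(b)] There is an $\eps$-model of $C$ that satisfies $r_k\le c\,d_k(\eps)$ at all cuts simultaneously.
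\item[(c)] There is an $\eps$-model of $C$ of the \spleaf{} form~(\ref{eq:spleaf}), with profile $b$ and rank at most $c\max_kd_k(\eps)$.
\end{enumerate}
\end{theorem}

Part (a) is the classical obstruction, and it concerns one cut at a time. The content of the theorem is that all cuts can be treated together with no accumulation of errors. For comparison with the stationary theory, suppose that $\sum_{j>r}\rho_j(k)\le\sigma$ at every cut, with $0<\sigma<r$. Then $d_k(\sigma/r)\le2r$, so a rank of at most $2cr$ gives a relative error of $\sigma/r$. The sum of the discarded correlations is thus divided by $r$.

The two bounds of Theorem~\ref{th:main} can be far apart when the correlations decrease slowly. The next result covers this case as well, by comparing directly with the best model.

\begin{theorem}
\label{th:opt}
Let $0<\eps\le1/2$ and $0<\delta\le1$. There is a randomized procedure which, given $C$ and $b$, always returns a $(1+\delta)\eps$-model of $C$. Its local ranks satisfy
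\begin{equation}
\mathbb E\sum_kr_k^2\le\left(\frac{6c}{\delta}\right)^2\sum_k(r_k^\circ)^2,
\end{equation}
where $r_k^\circ$ are the local ranks of any $\eps$-model of $C$. The procedure consists of linear algebra operations and exact solutions of convex programs, whose number and sizes are polynomial in $n$ and $1/(\delta\eps)$.
\end{theorem}

\section{Construction of the models}
\label{sec:construction}

We state two lemmas in Sect.~\ref{sec:lemmas} and use them in Sect.~\ref{sec:absolute} to control absolute errors. In Sect.~\ref{sec:relative}, we pass to relative errors and arbitrary profiles. We prove the theorems in Sect.~\ref{sec:proofs}.

\subsection{Two lemmas}
\label{sec:lemmas}

For a symmetric matrix $M$, let $H_k(M)$ be the block with rows $i>k$ and columns $j\le k$. An interval of indices \emph{crosses} the cut $k$ if it contains $k$ and $k+1$. An \emph{atom} is a matrix $w\,vv\t$ together with an interval of at least two indices, where $w>0$ is the weight and $v$ is a unit vector supported in the interval. It is the covariance of one random offset acting for a limited time, as a calibration error does. We say that an atom crosses a cut, or meets a set, when its interval does.

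By the Cauchy--Schwarz inequality, a sum of atoms with intervals $I_a$ satisfies
\begin{equation}
\label{eq:load}
\Big\|\sum_aw_av_av_a\t\Big\|\le\max_i\sum_{a:\,i\in I_a}w_a.
\end{equation}

\begin{lemma}
\label{lem:atoms}
Every symmetric matrix can be written as $M=D+M_+-M_-$, where $D$ is diagonal and $M_\pm$ are finite sums of atoms. The atoms of both sums that cross a cut $k$ have a total weight of at most $24\|H_k(M)\|_1$.
\end{lemma}

This is a nonstationary counterpart of the atomic decomposition of trace class Hankel operators (Coifman \& Rochberg 1980; Peller 2003). We prove it in Appendix~\ref{app:atoms}.

\begin{lemma}
\label{lem:select}
Let $Q$ be positive definite, and let $A_1,\dots,A_p\succeq0$ satisfy $\tr(A_JQ^{-1})\le1$ for all $J$. There are subspaces $\U_J$ of the range of $A_J$, of dimension at most $4$, such that
\begin{equation}
\label{eq:select}
\sum_J\xi\t A_J\xi\le\tfrac12\,\xi\t Q\xi\quad\text{whenever $\xi$ is orthogonal to all the $\U_J$.}
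\end{equation}
Alternatively, $p$ eigendecompositions and random draws give subspaces $\U_J$ of the range of $A_J$ that always satisfy Eq.~(\ref{eq:select}), with $\mathbb E(\dim\U_J)^2\le20$.
\end{lemma}

The proof (Appendix~\ref{app:select}) uses the interlacing polynomials with which Marcus et al. (2015) solved the Kadison--Singer problem. Related selection results for frames are given by Bownik (2024).

We handle both versions together by using the bound $5$ for $\dim\U_J$. With the first version, the bounds on ranks and codimensions below hold as stated. With the second, they hold for the root mean square, by Minkowski's inequality. The bounds on errors hold with certainty in both cases.

\subsection{Absolute error}
\label{sec:absolute}

\begin{proposition}
\label{prop:abs}
Let $\kappa=14400$. For every symmetric $M$ and every $\eta>0$, there is a symmetric $\tilde M$ with $\|M-\tilde M\|\le\eta$ and
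\begin{equation}
\rank H_k(\tilde M)\le\kappa\,\|H_k(M)\|_1/\eta\quad\text{for all }k.
\end{equation}
\end{proposition}

\begin{proof}
We rescale so that $\eta=5$. It suffices to treat a sum of atoms $M$, with total weight $W_k$ across cut $k$, and to find $\tilde M$ such that
\begin{equation}
\label{eq:goal}
0\preceq M-\tilde M\preceq5\,\id,\qquad\rank H_k(\tilde M)\le120\,W_k.
\end{equation}
Indeed, we can then apply this to the two sums of Lemma~\ref{lem:atoms} and take $D+\tilde M_+-\tilde M_-$, since $120\times24=\kappa/5$.

\emph{Classes.} A cut has class $0$ if $W_k\le1/2$, and class $\ell\ge1$ if $2^{\ell-2}<W_k\le2^{\ell-1}$. The class of an atom is the smallest class of the cuts that it crosses. An atom of class $0$ that contains an index $i$ crosses the nearest cut of class $0$ on the left or on the right of $i$. By Eq.~(\ref{eq:load}), the sum of the atoms of class $0$ has norm at most $1$. We discard them.

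\emph{Generations.} We consume the other atoms class by class, in decreasing order of $\ell$. During phase $\ell$, we maintain a set $Z$ of cuts such that every remaining atom of class $\ell$ crosses a cut of $Z$. We start from all the cuts of class $\ell$. At the start, and each time an atom is exhausted, we remove cuts from $Z$ until it is minimal with this property. For each $z\in Z$, minimality provides a remaining atom of class $\ell$ that crosses $z$ and no other cut of $Z$. We call these atoms active, one for each $z$, and we consume their weights at unit rate.

A cut that is still in $Z$ has been losing weight at unit rate since the start of the phase. The phase thus lasts at most $2^{\ell-1}$. We divide it into at most $2^\ell$ periods of duration at most $1/2$, which we call generations. We number the generations of all phases in chronological order, and we split the atoms so that each belongs to one generation.

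Consider a generation $g$ of phase $\ell$. Its \emph{separators} are the cuts in $Z$ at its start, together with all the cuts of class less than $\ell$. They divide the indices into intervals $J$, called cells. Two properties hold.
\begin{enumerate}
\item[(i)] The atoms of generation $g$ that meet a cell $J$ have a total weight of at most $1$. Indeed, no cut of the current set $Z$ is interior to $J$. An active atom that meets $J$ is thus attached to the nearest cut of $Z$ on one side of $J$, and there are at most two such atoms at any time.
\item[(ii)] An atom of an earlier generation crosses at most one separator, and no cut of class less than $\ell$. For atoms of the same phase, this holds because $Z$ only shrinks. Atoms of earlier phases cross no cut of class $\ell$ or less.
\end{enumerate}
Let $J^*$ be the union of $J$ and of the intervals of the earlier atoms that meet $J$. By (ii), the interval $J^*$ lies within $J$ and its two neighboring cells, and it crosses no cut of class less than $\ell$. A cut $k$ of class $\ell\ge1$ is therefore crossed by at most three intervals $J^*$ per generation, and only in the phases $1,\dots,\ell$. These phases contain fewer than $2^{\ell+1}<8W_k$ generations. A cut of class $0$ is never crossed. In all cases,
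\begin{equation}
\label{eq:count}
\#\{(g,J):\ J^*\text{ crosses }k\}\le24\,W_k.
\end{equation}

\emph{An energy inequality.} We introduce a vector $\xi$ with one coordinate per atom, and we denote by $\xi_g$ its part in generation $g$. We set
\begin{equation}
S_g\xi=\sum_{a\in g}\sqrt{w_a}\,\xi_av_a,\qquad X_g=S_1+\dots+S_g,\qquad X_0=0.
\end{equation}
If $X$ is the last of the $X_g$, the atoms that we kept add up to $XX\t$.

Let $v_{a,J}$ be the restriction of $v_a$ to the cell $J$, normalized to unit length if it is not zero. The vector $v_a$ lies in the span of these orthogonal vectors, so $v_av_a\t\preceq\sum_Jv_{a,J}v_{a,J}\t$. With $R_{g,J}=\sum_{a\in g}w_av_{a,J}v_{a,J}\t$, property (i) gives $\tr R_{g,J}\le1$. Since the cells are disjoint,
\begin{equation}
S_gS_g\t\preceq\sum_JR_{g,J}\preceq\id.
\end{equation}
We define $A_{g,J}=X_{g-1}\t R_{g,J}X_{g-1}$ and obtain
\begin{align}
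|X_g\xi|^2-|X_{g-1}\xi|^2&=2\,(S_g\t X_{g-1}\xi)\t\xi_g+|S_g\xi_g|^2\nonumber\\
&\le\sum_J\xi\t A_{g,J}\,\xi+2|\xi_g|^2.
\end{align}
Summing over generations, we find for every $g$
\begin{equation}
\label{eq:energy}
X_g\t X_g\preceq Q,\qquad\text{where } Q=2\,\id+\sum_{h,J}A_{h,J}.
\end{equation}
Hence $X_{g-1}Q^{-1}X_{g-1}\t\preceq\id$, and $\tr(A_{g,J}Q^{-1})\le\tr R_{g,J}\le1$.

\emph{The approximation.} We apply Lemma~\ref{lem:select} to the matrices $A_{g,J}$. Let $\Pi$ be the orthogonal projector on the sum of the subspaces $\U_{g,J}$, and let $\tilde M=X\Pi X\t$. If $\Pi\xi=0$, Eqs.~(\ref{eq:select}) and (\ref{eq:energy}) give $|X\xi|^2\le\xi\t Q\xi\le4|\xi|^2$. Thus $0\preceq X(\id-\Pi)X\t\preceq4\,\id$. Adding the discarded atoms gives the first part of Eq.~(\ref{eq:goal}).

The vectors of $\U_{g,J}$ involve only atoms contained in $J^*$. For a given cut $k$, let $\Pi_\mathrm{L}$ and $\Pi_\mathrm{R}$ be the projectors on the sums of the $\U_{g,J}$ for which $J^*$ lies on the left and on the right of the cut, respectively. They involve disjoint sets of atoms, so they are orthogonal. By Eq.~(\ref{eq:count}), the projector $\Pi-\Pi_\mathrm{L}-\Pi_\mathrm{R}$ has rank at most $5\times24\,W_k$. Neither $X\Pi_\mathrm{L}X\t$ nor $X\Pi_\mathrm{R}X\t$ has an entry across the cut, which gives the second part of Eq.~(\ref{eq:goal}).
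\end{proof}

We note for later use that $H_k(\tilde M)=0$ with certainty when $\|H_k(M)\|_1\le\eta/240$, since the cut then has class $0$.

\subsection{Relative error}
\label{sec:relative}

We now equip $\mathbb R^n$ with the inner product $\langle x,y\rangle=x\t Cy$. Norms, adjoints, and orthogonal projectors refer to it, and we use the same symbol for a subspace and its projector. We consider two arbitrary nested families of subspaces,
\begin{equation}
P_1\subset\dots\subset P_{n-1},\qquad F_1\supset\dots\supset F_{n-1},
\end{equation}
and we set $\tau_k=\|F_kP_k\|_1$. When they are the coordinate subspaces of the pasts and futures, the nonzero singular values of $F_kP_k$ are the nonzero $\rho_j(k)$. Our aim is to change the inner product slightly, so that each $F_k$ becomes orthogonal to most of $P_k$.

\subsubsection{A one-sided correction}

\begin{lemma}
\label{lem:causal}
For every $\eta>0$, there is an operator $E$ with $\|E\|\le\eta$ such that, for all $k$,
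\begin{equation}
F_k^\perp EP_k^\perp=0,\qquad\rank F_k(\id-E)P_k\le6\kappa\,\tau_k/\eta.
\end{equation}
\end{lemma}

\begin{proof}
We set $P_0=F_n=\{0\}$ and $P_n=F_0=\mathbb R^n$. Let $e^k$ be an orthonormal basis of $P_k\cap P_{k-1}^\perp$, and $f^k$ an orthonormal basis of $F_k\cap F_{k+1}^\perp$. We list these $2n$ vectors in the order $f^0,e^1,f^1,\dots,f^{n-1},e^n$. We define a symmetric matrix $M$ indexed by this list. Its entry $(f,e)$ is $\langle f,e\rangle$ if $e$ comes before $f$, and zero otherwise. The entries between two vectors of the same type are zero.

At the cut between the groups $e^k$ and $f^k$, the off-diagonal block of $M$ is the matrix of $F_kP_k$ padded with zeros. Proposition~\ref{prop:abs}, with error $\eta/3$, gives a matrix $\tilde M$ whose block at this cut has a rank $s_k\le3\kappa\tau_k/\eta$. (If one side of the cut is empty, we set $s_k=0$.) We define $E_0$ by $\langle f,E_0e\rangle=(M-\tilde M)_{f,e}$, so that $\|E_0\|\le\eta/3$. Up to sign and transposition, $F_k(\id-E_0)P_k$ and $F_k^\perp E_0P_k^\perp$ are submatrices of that block of $\tilde M$. Both have rank at most $s_k$.

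We remove the blocks of the second kind with a maximum entropy completion (cf. Gohberg et al. 1991). Let $a=2\eta/3$. Among the operators $\Xi$ with $\|\Xi\|\le1$ and $F_k^\perp(a\Xi-E_0)P_k^\perp=0$ for all $k$, we choose one that maximizes $\det(\id-\Xi^*\Xi)$. Since $E_0/a$ is a candidate, the maximum is positive and $\|\Xi\|<1$. The families are nested, so adding an operator of the form $F_kYP_k$ preserves all the linear constraints. The derivative in these directions vanishes, which reads
\begin{equation}
F_k\,\Xi\,(\id-\Xi^*\Xi)^{-1}P_k=0.
\end{equation}
For $x\in P_k$, let $u=(\id-\Xi^*\Xi)^{-1}x$. Then $F_k\Xi u=0$, and the identity $u=x+\Xi^*\Xi u$ gives $P_k^\perp u=(F_k^\perp\Xi P_k^\perp)^*\,\Xi u$. Thus $u\in P_k$ for all $x$ in a subspace of $P_k$ of codimension at most $s_k$. The map $x\mapsto u$ is injective, so $\rank F_k\Xi P_k\le s_k$. The operator $E=E_0-a\Xi$ has the required properties.
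\end{proof}

\subsubsection{Iteration}

The operator $E$ is not self-adjoint. Its adjoint has to be included in the correction, and this creates new correlations. The one-sided condition makes them smaller than the original ones.

\begin{proposition}
\label{prop:rel}
For $0<\eps\le1$, there are an $(\eps/2)$-model $\tilde C$ of $C$ and subspaces $P_k'\subset P_k$, of codimension at most $192\kappa\tau_k/\eps$, such that $x\t\tilde Cy=0$ for all $k$, all $x\in F_k$, and all $y\in P_k'$.
\end{proposition}

\begin{proof}
We first describe one step, with $\eta\le1/16$. We take $E$ from Lemma~\ref{lem:causal} and define
\begin{equation}
\langle x,y\rangle'=\langle x,(\id-E-E^*)y\rangle,\qquad P_k'=\{y\in P_k:\ F_k(\id-E)y=0\}.
\end{equation}
The new inner product lies between $1-2\eta$ and $1+2\eta$ times the old one. The $P_k'$ are nested because $F_{k+1}\subset F_k$, and their codimensions are at most $6\kappa\tau_k/\eta$.

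For $x\in F_k$ and $y\in P_k'$, we have $\langle x,y\rangle'=-\langle x,E^*y\rangle$. The one-sided condition gives $E^*=E^*F_k+P_kE^*F_k^\perp$, and therefore
\begin{equation}
F_kE^*P_k=F_kE^*\,(F_kP_k)+(F_kP_k)\,E^*F_k^\perp P_k.
\end{equation}
It follows that $\|F_kE^*P_k\|_1\le2\eta\tau_k$. Passing to the new norm multiplies the singular values of a bilinear form by at most $1/(1-2\eta)$. The new inner product and the new subspaces thus satisfy
\begin{equation}
\tau_k'\le\frac{2\eta}{1-2\eta}\,\tau_k\le\frac{\tau_k}{4}.
\end{equation}

We repeat this step with $\eta_i=2^{-i}\eps/8$ for $i=1,2,\dots$ Since $\sum_i2\eta_i=\eps/4$, the inner products converge to one whose matrix $\tilde C$ lies between $(1-\eps/4)C$ and $e^{\eps/4}C$. It is an $(\eps/2)$-model. For each $k$, the subspaces decrease, so they are eventually constant. The successive values of $\tau_k$ tend to zero, so the final subspace is orthogonal to $F_k$ for $\tilde C$. Its codimension is at most
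\begin{equation}
\sum_{i\ge1}\frac{6\kappa\,4^{1-i}\,\tau_k}{\eta_i}=\frac{192\,\kappa\,\tau_k}{\eps}.\qedhere
\end{equation}
\end{proof}

\subsection{Proofs of the theorems}
\label{sec:proofs}

From now on, $P_k$ and $F_k$ are the coordinate subspaces of the past and of the future. Before applying Proposition~\ref{prop:rel}, we remove the large correlations, in the spirit of Hankel norm approximation (Dewilde \& van der Veen 1998).

\begin{lemma}
\label{lem:thin}
For $\gamma>0$, there are nested subspaces $\hat P_k\subset P_k$, of codimension $\#\{j:\rho_j(k)\ge\gamma\}$, such that $\|F_k\hat P_k\|\le\gamma$.
\end{lemma}

\begin{proof}
Let $q_k(x)=\gamma^2\|x\|^2-\|F_kx\|^2$ and $\hat P_0=\{0\}$. These quadratic forms increase with $k$. If $q_{k-1}$ is positive definite on $\hat P_{k-1}$, then so is $q_k$. The space $P_k$ is then the direct sum of $\hat P_{k-1}$ and of its $q_k$-orthogonal complement. By Sylvester's law of inertia, we can extend $\hat P_{k-1}$ to a subspace $\hat P_k$ on which $q_k$ is positive definite, and whose dimension is the number of positive eigenvalues of $q_k$ on $P_k$.
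\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
An $\eps$-model can be written as $x\t\tilde Cy=\langle x,(\id-\Delta)y\rangle$, with $\Delta$ self-adjoint and $\|\Delta\|\le\eps$. The operator $F_k(\id-\Delta)P_k$ has rank $r_k$ and lies within $\eps$ of $F_kP_k$. At most $r_k$ singular values of $F_kP_k$ can thus exceed $\eps$, which is (a).

For (b), we apply Lemma~\ref{lem:thin} with $\gamma=\eps$. The codimension of $\hat P_k$ is at most $d_k(\eps)$. The $j$-th singular value of $F_k\hat P_k$ is at most $\min(\eps,\rho_j(k))$, so $\|F_k\hat P_k\|_1\le\eps\,d_k(\eps)$. Proposition~\ref{prop:rel}, applied to the $\hat P_k$, gives an $(\eps/2)$-model for which $F_k$ is orthogonal to a subspace of $P_k$ of codimension at most $(1+192\kappa)\,d_k(\eps)\le c\,d_k(\eps)$. This codimension bounds $r_k$.

This model has an error of only $\eps/2$, so every symmetric matrix close enough to it is an $\eps$-model. Part (c) then follows from Appendix~\ref{app:cost}.
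\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
We apply Lemma~\ref{lem:thin} with $\gamma=2\eps$. By Theorem~\ref{th:main}(a), the codimension of $\hat P_k$ is at most $r_k^\circ$. We then solve the convex program
\begin{equation}
\label{eq:convex}
\text{minimize}\quad\sum_k\big\|F_k(\id-\Delta)\hat P_k\big\|_1^2\quad\text{over}\quad\Delta=\Delta^*,\ \|\Delta\|\le\eps.
\end{equation}
For the $\Delta$ of the competing model, the $k$-th operator has rank at most $r_k^\circ$ and norm at most $3\eps$. The minimum is thus at most $9\eps^2\sum_k(r_k^\circ)^2$.

A minimizer defines an $\eps$-model $C'$. Since $1/(1-\eps)\le2$, the values $\tau_k$ of the families $\hat P_k$ and $F_k$ for the inner product of $C'$ satisfy $\sum_k\tau_k^2\le36\eps^2\sum_k(r_k^\circ)^2$. We apply the randomized version of Proposition~\ref{prop:rel} to $C'$, with $\delta\eps$ in place of $\eps$. The result lies between $(1-\eps)(1-\delta\eps/2)C$ and $(1+\eps)(1+\delta\eps/2)C$, so it is a $(1+\delta)\eps$-model. By Minkowski's inequality,
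\begin{equation}
\Big(\mathbb E\sum_kr_k^2\Big)^{1/2}\le\Big(1+\frac{1152\,\kappa}{\delta}\Big)\Big(\sum_k(r_k^\circ)^2\Big)^{1/2},
\end{equation}
and $1+1152\kappa/\delta\le6c/\delta$.

It remains to count the operations. We have $\tau_k\le n$ initially, and the bound on $\tau_k/\eta_i$ is halved at each step. By the remark that ends Sect.~\ref{sec:absolute}, the subspaces stop changing after $\O(\ln(n/(\delta\eps)))$ steps. We can then obtain $\tilde C$ from one semidefinite program, which Proposition~\ref{prop:rel} shows to be feasible. Each earlier step uses a semidefinite program for the atoms (Appendix~\ref{app:atoms}), one eigendecomposition per pair $(g,J)$, and the maximization of the concave function $\ln\det(\id-\Xi^*\Xi)$. There are $\O(n^3)$ atoms before splitting, and the number of generations is polynomial in $n$ and $1/(\delta\eps)$.
\end{proof}

\section{Application to the analysis of time series}
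\label{sec:application}

We characterize two types of noises in Sect.~\ref{sec:rates} and consider periodograms in Sect.~\ref{sec:fap}. In Sect.~\ref{sec:sharp}, we use a calibration noise to show that Theorem~\ref{th:main} is sharp.

\subsection{Noises that admit models of small rank}
\label{sec:rates}

\begin{corollary}
Consider any family of positive definite matrices, of any sizes, each with its profile. In the following statements, the positive constants $A$, $A'$, and $\beta$ are common to the whole family.
\begin{enumerate}
\item[(a)] Let $\alpha>1$. All members have \spleaf{} $\eps$-models of rank at most $A'\eps^{-1/\alpha}$, for some $A'$ and all $0<\eps<1$, if and only if $\rho_j(k)\le Aj^{-\alpha}$ for some $A$ and all $j,k$.
\item[(b)] The same equivalence holds between a rank of at most $A'(1+\ln(1/\eps))$ and a bound $\rho_j(k)\le Ae^{-\beta j}$.
\end{enumerate}
\end{corollary}

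\begin{proof}
We compare Eq.~(\ref{eq:d}) with an integral. This gives $d_k(\eps)\le\frac{\alpha}{\alpha-1}(A/\eps)^{1/\alpha}$ in the first case, and $d_k(\eps)\le(1+\max(0,\ln(A/\eps)))/\beta$ in the second. Theorem~\ref{th:main}(c) then provides the models. Conversely, Theorem~\ref{th:main}(a) shows that the rank is at least $j$ whenever $\eps<\rho_j(k)$. We let $\eps$ tend to $\rho_j(k)$.
\end{proof}

Adding white noise, or a calibration noise that fits in the profile, leaves $C_{\mathrm f,\mathrm p}$ unchanged and increases the two diagonal blocks. It can only lower the $\rho_j(k)$. The hypotheses thus need to be checked only for the remaining, long-range part of the noise.

\subsection{False alarm probabilities}
\label{sec:fap}

We consider a linear base model $\mathcal H$, and the model $\mathcal K$ obtained by adding a sinusoid of frequency $\nu$. We compute the periodogram $z(\nu)=\chi^2_\mathcal{H}-\chi^2_\mathcal{K}(\nu)$ with a fixed $\eps$-model $\tilde C$ (cf. Baluev 2008). Under $\mathcal H$, let $\mathrm{FAP}(z_0)$ be the probability that $z$ exceeds $z_0$ somewhere in a given set of frequencies, when the noise is Gaussian with covariance $C$. Let $\widetilde{\mathrm{FAP}}(z_0)$ be the same probability when the covariance is $\tilde C$. Then
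\begin{equation}
\widetilde{\mathrm{FAP}}\big((1+\eps)z_0\big)\le\mathrm{FAP}(z_0)\le\widetilde{\mathrm{FAP}}\big((1-\eps)z_0\big).
\end{equation}
Indeed, each $z(\nu)$ is a positive semidefinite quadratic form in the noise, so the event that there is no false alarm is convex and symmetric. The probability of such an event decreases when the covariance increases (Anderson 1955), and $\tilde C/(1+\eps)\preceq C\preceq\tilde C/(1-\eps)$. The detection thresholds obtained from the model are thus correct to a relative error $\eps$, however small the false alarm level.

\subsection{Nested calibrations}
\label{sec:sharp}

Let $\eps\le1/10$, let $m\ge2\pi/\eps$ be an integer, and take $n=2^m$ and $b=0$. We denote by $\Pi_\ell$ the projector that averages over consecutive blocks of length $2^\ell$, and we set
\begin{equation}
C=\id+\frac1m\sum_{\ell=1}^m\Pi_\ell.
\end{equation}
This describes white noise plus calibration offsets on $m$ nested timescales. We have $\id\preceq C\preceq2\,\id$, and $0\le C_{i,j}\le2/(m|i-j|)$ for $i\ne j$. Hilbert's inequality gives $\|H_k(C)\|\le2\pi/m\le\eps$. Each $H_k(\Pi_\ell)$ has rank at most one and norm at most $1/2$, so $\|H_k(C)\|_1\le1/2$. Therefore, no canonical correlation exceeds $\eps$, and $d_k(\eps)\le1/(2\eps)$.

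Consider an $\eps$-model whose local ranks are at most $r$. It satisfies $\|\tilde C-C\|\le2\eps$, and hence $\|H_k(\tilde C)\|_1\le3\eps r$. An atom that contains an index crosses one of the two adjacent cuts. By Lemma~\ref{lem:atoms} and Eq.~(\ref{eq:load}), $\tilde C$ is thus within $144\eps r$ of a diagonal matrix, and $C$ is within $\theta=144\eps r+2\eps$ of it. The diagonal entries of $C$ are at most $1+1/m$, while its largest eigenvalue is $2$. Thus $2\le1+1/m+2\theta$, which gives
\begin{equation}
r\ge\frac1{576\,\eps}\ge\frac1{288}\max_kd_k(\eps).
\end{equation}
The upper bound of Theorem~\ref{th:main} is attained up to a constant factor, although every correlation is below the tolerance. Moreover, for any $p>1$, $\max_k\sum_j\rho_j(k)^p$ tends to zero as $m$ grows. The ratio $\rho_j/\eps$ in Eq.~(\ref{eq:d}) thus cannot be replaced by any higher power of it.

\section{Conclusion}
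\label{sec:conclusion}

In this article, we relate the cost of an accurate noise model to the canonical correlations of the noise. For any covariance and any \leaf{} profile, one model reproduces all variances to a relative error $\eps$, with a rank at each cut bounded by a constant times $d_k(\eps)$. When these numbers and the profile stay bounded as data accumulate, the likelihood of this model has a linear cost. When the correlations decay exponentially, or as a power greater than one, the resulting order of the rank is optimal. For any covariance, the convex program~(\ref{eq:convex}) leads to a model with a slightly larger error and an expected cost, as measured by Eq.~(\ref{eq:cost}), within a constant factor of the best one.

These results have limits. The constant $c$ is too large to guide the choice of a rank in practice. The construction starts from the full matrix $C$, and it has to be repeated if the noise parameters change by more than the tolerance allows. Our counts refer to exact arithmetic, and we have not studied rounding errors. Finally, Eq.~(\ref{eq:model}) controls variances and detection thresholds, but it determines the log-determinant only to within about $n\eps$. An accurate absolute value of the likelihood may thus require a tolerance that decreases with $n$.

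\appendix

\section{Decomposition into atoms}
\label{app:atoms}

In this appendix, we prove Lemma~\ref{lem:atoms}. Let $W_k=24\|H_k(M)\|_1$. We consider the set of matrices $D+\sum_IB_I$, where $D$ is diagonal, $I$ runs over the intervals of at least two indices, $B_I$ is symmetric and supported in $I\times I$, and
\begin{equation}
\sum_{I\text{ crossing }k}\|B_I\|_1\le W_k\quad\text{for all }k.
\end{equation}
This set is closed and convex, and membership in it is a semidefinite program. It suffices to show that it contains $M$, since diagonalizing each $B_I$ then gives the atoms.

Suppose that it does not. A symmetric matrix $Z$ then separates $M$ strictly from the set, and its diagonal must vanish. Denoting by $Z_I$ its principal submatrices, we have
\begin{equation}
\tr(ZM)>\max\Big\{\sum_Iw_I\|Z_I\|:\ w_I\ge0,\ \sum_{I\text{ crossing }k}w_I\le W_k\ \text{for all }k\Big\}.
\end{equation}
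By linear programming duality, there are numbers $\mu_k\ge0$ such that
\begin{equation}
\label{eq:dual}
\tr(ZM)>\sum_k\mu_kW_k,\qquad\|Z_I\|\le\sum_{k\text{ crossed by }I}\mu_k\quad\text{for all }I.
\end{equation}
We increase them slightly so that they are positive, and we set $s_i=\sum_{k<i}\mu_k$. Then $\|Z_{[j,i]}\|\le s_i-s_j$ for $j<i$.

Let $s_k<t<s_{k+1}$. For $j\le k<i$, we set $u_i=s_i-t$ and $v_j=t-s_j$, and we define
\begin{equation}
(Y_t)_{i,j}=\frac{6u_iv_j}{(u_i+v_j)^3}\,Z_{i,j}.
\end{equation}
The integral of this entry over $s_j<t<s_i$ is $Z_{i,j}$. With $\psi(x)=xe^{-x/2}$, we also have
\begin{equation}
(Y_t)_{i,j}=3\int_0^\infty\psi(\lambda u_i)\left[e^{-\lambda u_i/2}Z_{i,j}e^{-\lambda v_j/2}\right]\psi(\lambda v_j)\,\mathrm d\lambda.
\end{equation}
Let $\alpha$ and $\beta$ be independent exponential variables of mean $2/\lambda$. The matrix in brackets is the expectation of the matrix that keeps the entries $Z_{i,j}$ with $u_i\le\alpha$ and $v_j\le\beta$. The latter has norm at most $\alpha+\beta$, so the matrix in brackets has norm at most $4/\lambda$. Since $\int_0^\infty\psi(\lambda u)^2\,\mathrm d\lambda/\lambda=1$ for all $u>0$, the Cauchy--Schwarz inequality gives, for all vectors $x$ and $y$,
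\begin{equation}
|x\t Y_ty|\le12\int_0^\infty\Big(\sum_i\psi(\lambda u_i)^2x_i^2\Big)^{1/2}\Big(\sum_j\psi(\lambda v_j)^2y_j^2\Big)^{1/2}\frac{\mathrm d\lambda}{\lambda}\le12\,|x|\,|y|.
\end{equation}
We conclude that
\begin{equation}
\tr(ZM)=2\sum_k\int_{s_k}^{s_{k+1}}\tr\big(Y_t\t H_k(M)\big)\,\mathrm dt\le24\sum_k\mu_k\|H_k(M)\|_1,
\end{equation}
which contradicts Eq.~(\ref{eq:dual}).

\section{Selection of the subspaces}
\label{app:select}

In this appendix, we prove the two versions of Lemma~\ref{lem:select}.

\subsection{Subspaces of dimension at most four}

We write $\partial_A$ for the derivative in the direction $A$ of a function on symmetric matrices. We consider nonzero polynomials of the form $h=\partial_{B_1}\cdots\partial_{B_s}\det$, with all $B_i\succeq0$. For $Y$ symmetric and $G_i\succeq0$, the polynomial $z\mapsto h(Y+\sum_iz_iG_i)$ is real stable or zero. This holds for the determinant (Borcea \& Br\"and\'en 2008), and it is preserved by differentiation and by setting variables to real values. In one variable, it means that all roots are real.

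We say that $Y$ is \emph{above the roots} of $h$ if $h(Y+G)>0$ for all $G\succeq0$, and we set $\Phi^h_G=\partial_Gh/h$. We use three published facts.
\begin{enumerate}
\item[(F1)] If $Y$ is above the roots of $h$ and $A,G\succeq0$, then $t\mapsto\Phi_G^h(Y+tA)$ is nonnegative, nonincreasing, and convex for $t\ge0$ (Marcus et al. 2015, Definition 5.4 and Lemma 5.7).
\item[(F2)] Suppose that some polynomials in one variable have the same degree and positive leading coefficients, and that all their convex combinations have only real roots. Then one of them has its largest root at or below the largest root of their sum (ibid., Lemmas 3.2 and 3.5).
\item[(F3)] Suppose that $h$ is homogeneous, that $h(\id)>0$, and that $x\mapsto h(Y+x\,\id)$ has only real roots for every $Y$. Then the $Y$ for which all these roots are negative form an open convex cone, on which $h>0$ (G{\aa}rding 1959).
\end{enumerate}

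Let $Y$ be above the roots of $h$, and let $A\succeq0$. Then either $\partial_Ah$ is identically zero, or $Y$ is above the roots of $\partial_Ah$. Indeed, if $\Phi_A^h$ vanishes at $Y+G$ for some $G\succeq0$, then by (F1) it vanishes at all larger matrices, and these contain an open set. By induction, positive definite matrices are above the roots of every $h$. The cone of (F3) thus contains them, and it is stable under the addition of any $G\succeq0$. Consequently, $Y$ is above the roots of $h$ if and only if all the roots of $h(Y+x\,\id)$ are negative.

\emph{Lowering the barrier.} We maintain a pair $(h,Y)$ such that $Y$ is above the roots of $h$ and $\Phi_{A_J}^h(Y)\le2$ for all $J$. By assumption, $(\det,Q/2)$ is such a pair. Let $A$ be one of the $A_J$, and let $Y'=Y-A/4$. If $\partial_Ah$ is identically zero, then $h$ is invariant along $A$, and $(h,Y')$ is again such a pair. Otherwise, we claim that $(\partial_Ah,Y')$ is one.

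For $G\succeq0$, the roots of $t\mapsto h(Y+G+tA)$ are negative numbers $-y_l$, with $\sum_l1/y_l=\Phi_A^h(Y+G)\le2$. Thus $y_l\ge1/2$. It follows that $Y'$ is above the roots of $h$, and hence of $\partial_Ah$. Taking $G=0$, we also obtain
\begin{equation}
0<\Phi_A^h(Y')=\sum_l\frac1{y_l-1/4}\le4.
\end{equation}
For any $G\succeq0$, let $f(t)=\Phi_G^h(Y'+tA)$. Since $\partial_Ah=h\,\Phi_A^h$ and $\partial_G\Phi^h_A=\partial_A\Phi^h_G$, fact (F1) gives
\begin{equation}
\Phi_G^{\partial_Ah}(Y')=f(0)+\frac{f'(0)}{\Phi_A^h(Y')}\le f(0)+\frac{f'(0)}4\le f(1/4)=\Phi_G^h(Y).
\end{equation}
This proves the claim. We perform this step four times for each $J$. At the end, the matrix $B=Q/2-\sum_JA_J$ is above the roots of a polynomial $h$ in which each $J$ contributes at most four derivatives $\partial_{A_J}$.

\emph{Reducing to rank one.} We write $h=\partial_{A_J}h_0$ and $A_J=\sum_iu_iu_i\t$, with the $u_i$ in the range of $A_J$. The polynomials $\partial_{u_iu_i\t}h_0(B+x\,\id)$ add up to $h(B+x\,\id)$. Those that are not zero have the same degree and positive leading coefficients. Their convex combinations are derivatives of $h_0$ in positive semidefinite directions, so they have only real roots. By (F2), we can replace $\partial_{A_J}$ by one of the $\partial_{u_iu_i\t}$ while keeping $B$ above the roots. (This is immediate if the degree is zero.) We do so for each derivative in turn.

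The final polynomial is $\partial_{u_1u_1\t}\cdots\partial_{u_su_s\t}\det$. Its value at $Y$ is the coefficient of $t^s$ in $\det(Y+t\sum_iu_iu_i\t)$. This coefficient is the Gram determinant of the $u_i$ times the determinant of the compression of $Y$ to their orthogonal complement. It is positive at $B+x\,\id$ for all $x\ge0$, so the compression of $B$ is positive definite. This is Eq.~(\ref{eq:select}), where $\U_J$ is spanned by the vectors, at most four, that were chosen for $J$.

\subsection{Randomized version}

Here we control the barrier in expectation, an idea used by Cohen et al. (2016) for row sampling. We maintain a subspace $\mathcal S$ and a quadratic form $Y$ that is positive definite on it, starting from the whole space and $Q/2$. For $G\succeq0$, let $\Phi_G=\sum_ie_i\t Ge_i$, where $(e_i)$ is any $Y$-orthonormal basis of $\mathcal S$. Initially, $\Phi_{A_J}\le2$ for all $J$.

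For $J=1,\dots,p$, we choose such a basis that also diagonalizes the form $A_J$, with eigenvalues $\lambda_i\ge0$. We keep each $e_i$ independently, with probability $\max(0,1-\lambda_i)^2$. We replace $\mathcal S$ by the span of the vectors that we kept, and $Y$ by $Y-A_J$, which is positive definite there. Let $\U_J$ be spanned by the vectors $A_Je_i$ for the rejected $e_i$. These have $\lambda_i>0$, so the new subspace is $\mathcal S\cap\U_J^\perp$. Equation~(\ref{eq:select}) therefore holds at the end.

After one step, $\Phi_G$ is the sum of $e_i\t Ge_i/(1-\lambda_i)$ over the vectors that we kept. By Minkowski's inequality, its conditional root mean square is at most its previous value. Thus $\mathbb E\,\Phi_{A_J}^2\le4$ at all times. At step $J$, the number of rejected vectors is a sum of conditionally independent Bernoulli variables, with mean at most $2\sum_i\lambda_i=2\Phi_{A_J}$. Its second moment is at most $\mathbb E(4\Phi_{A_J}^2+2\Phi_{A_J})\le20$.

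\section{Representation of the models and cost of the likelihood}
\label{app:cost}

In this appendix, we check the two facts used in Sect.~\ref{sec:notations}. They follow from standard realization theory (Dewilde \& van der Veen 1998; Eidelman \& Gohberg 1999).

Let $\mathcal C_k$ be the column space of the block $\tilde C_{\mathrm f,\mathrm p}$ at cut $k$, and let $q_k$ be the last column of this block. Deleting the rows that leave the future defines a map $a_k:\mathcal C_{k-1}\to\mathcal C_k$. For $k=i-b_i-1\ge1$, let $p_i\t$ be the linear form on $\mathcal C_k$ that reads row $i$. Then
\begin{equation}
\label{eq:real}
\tilde C_{i,j}=p_i\t\,a_{i-b_i-1}\cdots a_{j+1}\,q_j\quad\text{for }j<i-b_i.
\end{equation}
If all $r_k\le r$, we embed the $\mathcal C_k$ in $\mathbb R^r$ and extend the $a_k$ to $r\times r$ matrices. An arbitrarily small perturbation makes them invertible. Equation~(\ref{eq:real}) then takes the form~(\ref{eq:spleaf}), with $U_i=p_i\t a_{i-b_i-1}\cdots a_2$ and $V_j\t=(a_j\cdots a_2)^{-1}q_j$. This proves the first fact.

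For the cost, let $w_k$ be the number of rows $i$ with $i-b_i\le k<i$. The block $H_k(\tilde C)$ has a rank $s_k\le r_k+w_k$. Row $i$ is counted at $b_i$ cuts, and it shares a cut with at most $b_i$ rows $i'\le i$. Thus $\sum_kw_k^2\le2\sum_ib_i^2$.

We now use Eq.~(\ref{eq:real}) with the zero profile, for which $\dim\mathcal C_k=s_k$. Each $a_k$ deletes one row, so its kernel has dimension at most one. As a basis of $\mathcal C_k$, we take the image of the previous basis, we drop one vector if this image is dependent, and we add $q_k$ if it is needed. The matrix of $a_k$ then has $\O(s_{k-1})$ nonzero entries. For residuals $y$, the Cholesky recursions, started from $S_0=0$ and $f_0=0$, read
\begin{align}
D_i&=\tilde C_{i,i}-p_i\t S_{i-1}p_i,&g_i&=(q_i-a_iS_{i-1}p_i)/D_i,\nonumber\\
S_i&=a_iS_{i-1}a_i\t+D_i\,g_ig_i\t,&x_i&=y_i-p_i\t f_{i-1},\nonumber\\
f_i&=a_if_{i-1}+g_ix_i.
\end{align}
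They give $\det\tilde C=\prod_iD_i$ and $\chi^2=\sum_ix_i^2/D_i$. Step $i$ takes $\O(1+s_{i-1}^2)$ operations, and summing over $i$ gives Eq.~(\ref{eq:cost}).

\end{document}
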